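\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cl}{\operatorname{cl}}

\title{Convex Cones with a Prescribed Internal Geometric Structure:\\ Sharp Bounds on the Number of Step-linear Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorokhovik proved that the open components of a convex cone form an upper semilattice, and that every asymmetric convex cone is the solution set of a system of strict step-linear inequalities. We study how many inequalities a given semilattice requires. Every nonempty upper semilattice $S$ occurs. Let $\sigma(S)$ be the least number of inequalities that produces it, the vector space being arbitrary, and let $d(S)$ be its join-dimension. We prove that $d(S)\le\sigma(S)\le 2d(S)$ when $d(S)$ is finite, and that $\sigma(S)\le d(S)\le\sigma(S)^{\aleph_0}$ otherwise. All four bounds are attained. In particular, for every $n\ge2$ we construct a finite semilattice with $d(S)=n$ and $\sigma(S)=2n$. For finite semilattices it is NP-hard to approximate $\sigma(S)$ within any constant factor less than $2$. Finally, every semilattice of cardinality at most $\aleph_1$ is produced by countably many strict linear inequalities, while the assertion that $\sigma(S)\le\aleph_0$ for all $S$ of cardinality at most the continuum is independent of ZFC.
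\end{abstract}

\noindent\textbf{Keywords:} Convex cone, Open component, Conical halfspace, Step-linear function, Join-dimension

\smallskip
\noindent\textbf{MSC Classification:} 52A05, 06A12, 06F20, 68Q17, 03E35

\section{Introduction}\label{sec1}

The number of inequalities needed to describe a convex cone is a basic measure of its complexity. For a closed full-dimensional polyhedral cone this is the number of facets, so it can be read off the face lattice. Face lattices of closed finite-dimensional cones were studied by Barker \cite{Barker}. For faces of convex sets in vector spaces without topology see \cite{Millan,Weis,Gor25,Scott}.

In this general setting Gorokhovik \cite{Gor} describes a convex cone $K$ in two ways. Geometrically, $K$ splits into open components, which form an upper semilattice $\cO(K)$ called its internal geometric structure. Analytically, if $0\notin K$, then $K$ is given by a system of inequalities $u_j(x)>0$ with step-linear functions $u_j$. Such representations go back to Klee's work on semispaces \cite{Klee}. The two descriptions are linked in \cite{Gor} for a single inequality: in that case $\cO(K)$ is a chain. For a general cone the representation in \cite{Gor} uses all admissible step-linear functions.

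Our purpose is to find out how far the number of inequalities can be reduced when only the internal geometric structure has to be kept. Let $\sigma(S)$ be the least number of step-linear inequalities, in any real vector space, whose solution set has the structure $S$. A lower bound for $\sigma(S)$ applies to every cone with this structure, and an upper bound is witnessed by one such cone. We compare $\sigma(S)$ with the join-dimension $d(S)$, the least number of chains into whose product $S$ embeds with preservation of joins (see, e.g., \cite{AP}).

Other realization problems for convex sets have been considered before. Roshchina, Sang and Yost \cite{RSY} prescribe the dimensions of faces. Wehrung and Semenova \cite{WS} embed arbitrary lattices into lattices of convex subsets. Richter and Rogers \cite{RR} bound the dimension of a geometric representation of a convex geometry by the number of orderings that generate it. We know of no earlier estimates of $\sigma(S)$ beyond the case of one inequality treated in \cite{Gor}.

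Section \ref{sec2} relates open components to the levels of step-linear functions. In Section \ref{sec3} we show that every nonempty upper semilattice is an internal geometric structure and that
\[
d(S)\le\sigma(S)\le 2d(S)\ \ \text{if $d(S)$ is finite},\qquad
\sigma(S)\le d(S)\le\sigma(S)^{\aleph_0}\ \ \text{otherwise}.
\]
The main results are the lower bounds in the next two sections. In Section \ref{sec4} we construct, for each $n\ge2$, a finite semilattice of join-dimension $n$ that needs $2n$ inequalities. In Section \ref{sec5} we prove that the factor $2$ cannot be lowered by replacing $d(S)$ with any other polynomial-time computable invariant of finite semilattices, unless $\mathrm{P}=\mathrm{NP}$. Section \ref{sec6} treats infinite systems. There we show that both remaining bounds are attained, that countably many inequalities suffice when $|S|\le\aleph_1$, and that in ZFC the cardinal $\aleph_1$ cannot be replaced here by $\aleph_2$ or by the continuum.

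\smallskip

We now fix the terminology, following \cite{Gor}. A \textit{convex cone} in a real vector space $X$ is a set $K$ closed under addition and under multiplication by positive reals. It is \textit{asymmetric} if $0\notin K$, and it is a \textit{conical halfspace} if $X\setminus K$ is a convex cone too. For $x,y\in K$ we write $y\unlhd_K x$ if $x-\lambda y\in K$ for some $\lambda>0$. The equivalence classes of this preorder are the \textit{open components} of $K$, and $\cO(K)$ is the resulting ordered set. It is an upper semilattice, and the component of $x+y$ is the join of the components of $x$ and $y$ \cite[Section 2]{Gor}.

A \textit{cortege} is a linearly ordered family $\cF$ of linear functions on $X$ with two properties. First, whenever the set $\{l\in\cF\mid l(x)\ne0\}$ is nonempty, it has a first element $l_x$. Second, every member of $\cF$ is of the form $l_x$. The corresponding \textit{step-linear function} is $u(x):=l_x(x)$, with $u(x):=0$ if all members of $\cF$ vanish at $x$. Nonzero linear functions are step-linear.

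\begin{theorem}[{\cite[Section 5]{Gor}}]\label{thG}
The asymmetric conical halfspaces in $X$ are exactly the sets $\{x\in X\mid u(x)>0\}$ with $u$ step-linear.
\end{theorem}

Below, a \textit{semilattice} is a nonempty upper semilattice, and homomorphisms and embeddings are required to preserve binary joins. We count at least one chain in the definition of $d(S)$.

\begin{definition}
A nonempty family $(u_j)_{j\in J}$ of step-linear functions on a real vector space $X$ \textit{realizes} a semilattice $S$ if $\cO(K)$ is isomorphic to $S$, where
\begin{equation}\label{eK}
K=\{x\in X\mid u_j(x)>0\ \text{for all}\ j\in J\}.
\end{equation}
The least cardinality of such a family, over all spaces $X$, is denoted by $\sigma(S)$.
\end{definition}

Given a realization, we identify the elements of $S$ with the open components of $K$.

\section{Open components and levels of step-linear functions}\label{sec2}

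Let $u$ be generated by a cortege $\cF$. We order $\cF\cup\{-\infty\}$ by reversing the order of the cortege and placing $-\infty$ at the bottom. The \textit{level} of $x$ is $\nu(x):=l_x$, with $\nu(x):=-\infty$ if $u(x)=0$. The first two properties below restate the definitions, and the other two follow from them.
\begin{itemize}
\item[(L1)] $\nu(\lambda x)=\nu(x)$ for $\lambda\ne0$, and $\nu(x+y)\le\max\{\nu(x),\nu(y)\}$.
\item[(L2)] Let $l\in\cF$ and $\nu(z)\le l$. Then $\nu(z)=l$ if and only if $l(z)\ne0$, and in this case $u(z)=l(z)$.
\item[(L3)] If $u(x)>0$ and $u(y)>0$, then $u(x+y)>0$ and $\nu(x+y)=\max\{\nu(x),\nu(y)\}$.
\item[(L4)] If $u(x)>0$ and $\nu(z)\le\nu(x)$, then $u(x+\varepsilon z)>0$ and $\nu(x+\varepsilon z)=\nu(x)$ for all sufficiently small $|\varepsilon|$.
\end{itemize}
The level map of $u_j$ is denoted by $\nu_j$.

\begin{lemma}\label{lemlevel}
Let $K$ be a nonempty cone of the form \eqref{eK}.

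$(i)$ The level map of any step-linear function positive on $K$ is constant on open components and defines a homomorphism of $\cO(K)$ into a chain.

$(ii)$ If $J$ is finite and $s,t\in\cO(K)$, then $s\le t$ if and only if $\nu_j(s)\le\nu_j(t)$ for all $j\in J$.
\end{lemma}

\begin{proof}
If $x,y\in K$ and $x-\lambda y\in K$ with $\lambda>0$, then (L3) applied to $x=(x-\lambda y)+\lambda y$ gives $\nu(y)\le\nu(x)$. Together with (L3) this proves $(i)$ and the necessity in $(ii)$. If $\nu_j(y)\le\nu_j(x)$ for all $j$ and $J$ is finite, then $x-\varepsilon y\in K$ for small $\varepsilon>0$ by (L4).
\end{proof}

The next lemma drives both lower bounds for finite semilattices. As usual, $t$ \textit{covers} $s$ if $s<t$ and no element lies strictly between them.

\begin{lemma}\label{lemcover}
Let $J$ be finite, let $t$ cover $s$ in $\cO(K)$, and suppose that $\nu_j(s)=\nu_j(t)$ for all $j\ne j_0$. If $z\in X$ satisfies $\nu_j(z)\le\nu_j(t)$ for all $j$ and $\nu_{j_0}(z)<\nu_{j_0}(t)$, then $\nu_{j_0}(z)\le\nu_{j_0}(s)$.
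\end{lemma}

\begin{proof}
Suppose that $\nu_{j_0}(z)>\nu_{j_0}(s)$. Changing the sign of $z$ if necessary, we may assume that $u_{j_0}(z)>0$. Take $x\in s$ and a small $\varepsilon>0$. By (L2) and (L4), the point $x+\varepsilon z$ lies in $K$. Its level is $\nu_{j_0}(z)$ for $j=j_0$ and $\nu_j(s)$ for all other $j$. By Lemma \ref{lemlevel} its component lies strictly between $s$ and $t$, a contradiction.
\end{proof}

When $\cO(K)$ is finite, we denote by $\cl_j(s)$ the join of all $t\in\cO(K)$ with $\nu_j(t)\le\nu_j(s)$. Then
\begin{equation}\label{ecl}
s\le\cl_j(s),\qquad \nu_j(\cl_j(s))=\nu_j(s),\qquad t\le\cl_j(s)\Longleftrightarrow\nu_j(t)\le\nu_j(s).
\end{equation}
In particular, for fixed $j$ the elements $\cl_j(s)$, $s\in\cO(K)$, form a chain.

\begin{remark}
The functions used in \cite[Section 6]{Gor} are also required to vanish on the subspace $L_K=\{h\mid K+\R h\subseteq K\}$. This requirement does not change $\sigma(S)$. Indeed, delete from the cortege of $u_j$ the members that are below the levels of all points of $K$. The new function $u_j'$ satisfies $K\subseteq\{u_j'>0\}\subseteq\{u_j>0\}$. If $u_j'(h)\ne0$, then $\nu_j(h)\ge\nu_j(x)$ for some $x\in K$. By (L2), $u_j(x+\lambda h)<0$ for a suitable $\lambda\in\R$, so $h\notin L_K$.
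\end{remark}

\section{Convex cones with a prescribed internal geometric structure}\label{sec3}

To identify $\cO(K)$ we shall use the following observation.

\begin{lemma}\label{lemtype}
Let $\tau$ map a convex cone $K$ onto a semilattice $S$. Suppose that for all $x,y\in K$ and $\lambda>0$ we have $\tau(\lambda x)=\tau(x)$ and $\tau(x+y)=\tau(x)\vee\tau(y)$, and that $\tau(y)\le\tau(x)$ implies $y\unlhd_Kx$. Then $\cO(K)$ is isomorphic to $S$.
\end{lemma}

\begin{proof}
If $x-\lambda y\in K$ with $\lambda>0$, then $\tau(x)=\tau(x-\lambda y)\vee\tau(y)\ge\tau(y)$. Thus $y\unlhd_Kx$ is equivalent to $\tau(y)\le\tau(x)$.
\end{proof}

Our basic construction is a variant of the classical ordering of a direct sum by leading terms (cf.\ \cite{HW}). Let $B$ be a subsemilattice of a product of chains $\prod_{j\in J}C_j$, let $X=\bigoplus_{b\in B}X_b$, and let $\varphi$ be a linear function on $X$. For $x=\sum x_b\ne0$ put
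\[
b(x):=\bigvee\{b\in B\mid x_b\ne0\},\qquad \pi_j(x):=\sum_{b:\ b_j=b(x)_j}x_b .
\]
Note that $\pi_j(x)\neq0$. Define
\begin{equation}\label{eD}
D:=\{x\ne0\mid \varphi(\pi_j(x))>0\ \text{for all}\ j\in J\}.
\end{equation}

\begin{lemma}\label{lemD}
The set $D$ is an intersection of $2|J|$ asymmetric conical halfspaces. For $x,y\in D$ we have $b(x+y)=b(x)\vee b(y)$. If, in addition, $b(y)\le b(x)$, then $x-\varepsilon y\in D$ for all sufficiently small $\varepsilon>0$.
\end{lemma}

\begin{proof}
Take a linearly ordered Hamel basis of $X$, and let $Q$ consist of the vectors whose first nonzero coordinate is positive. The sets $Q^\pm:=\{\varphi>0\}\cup(\ker\varphi\cap(\pm Q))$ are asymmetric convex cones. Each of them contains exactly one of $x,-x$ for every $x\ne0$, and $Q^+\cap Q^-=\{\varphi>0\}$. Therefore $D$ is the intersection of the sets
\[
H_j^\pm:=\{x\ne0\mid\pi_j(x)\in Q^\pm\},\qquad j\in J.
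\]
Let $H$ be $H_j^+$ or $H_j^-$, and let $x,y\in H$. According as $b(x)_j$ is greater than, less than or equal to $b(y)_j$, the vector $\pi_j(x+y)$ equals $\pi_j(x)$, $\pi_j(y)$ or $\pi_j(x)+\pi_j(y)$. Hence $H$ is a convex cone and $b(x+y)_j=\max\{b(x)_j,b(y)_j\}$. The complement $(-H)\cup\{0\}$ of $H$ is a convex cone as well. This proves the first two assertions.

Let $x,y\in D$ and $b(y)\le b(x)$. Since $x$ has finitely many nonzero components, the numbers $\varphi(\pi_j(x))$ take finitely many values and have a minimum $\delta>0$. If $\varepsilon\sum_b|\varphi(y_b)|<\delta$, then for every $j$ we get $b(x-\varepsilon y)_j=b(x)_j$ and $\varphi(\pi_j(x-\varepsilon y))>0$.
\end{proof}

\begin{theorem}\label{thbounds}
Every semilattice $S$ is the internal geometric structure of an asymmetric convex cone. Moreover,

$(i)$ if $d(S)$ is finite, then $d(S)\le\sigma(S)\le2d(S)$;

$(ii)$ if $d(S)$ is infinite, then $\sigma(S)$ is infinite and $\sigma(S)\le d(S)\le\sigma(S)^{\aleph_0}$.
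\end{theorem}

\begin{proof}
The map $s\mapsto\{t\in S\mid s\not\le t\}$ embeds $S$ into a power set, that is, into a product of two-element chains. So $d(S)$ is defined. Embed $B:=S$ into a product of $d(S)$ chains, take $X_b=\R$ for all $b$, and let $\varphi$ be the sum of the coordinates. The cone \eqref{eD} contains all the basis vectors, so $x\mapsto b(x)$ maps it onto $S$. Lemmas \ref{lemtype} and \ref{lemD} and Theorem \ref{thG} give $\sigma(S)\le2d(S)$. If $\sigma(S)$ is finite, then $d(S)\le\sigma(S)$ by Lemma \ref{lemlevel}. Only the last inequality in $(ii)$ remains to be proved.

Let $(u_j)_{j\in J}$ realize $S$, and fix a free ultrafilter $\mathcal U$ on $\N=\{1,2,\ldots\}$. For each sequence $(j_n)$ in $J$ the set
\[
H:=\{z\in X\mid\{n\mid u_{j_n}(z)>0\}\in\mathcal U\}
\]
is an asymmetric conical halfspace containing $K$. By Theorem \ref{thG} and Lemma \ref{lemlevel}$(i)$ it gives a homomorphism $\nu$ of $S$ into a chain. Suppose that $x,y\in K$ and that $y\unlhd_Kx$ fails. Choose $j_n$ with $u_{j_n}(x-y/n)\le0$. By (L3), $u_{j_n}(x-\lambda y)\le0$ whenever $\lambda\ge1/n$. For this sequence $x-\lambda y\notin H$ for all $\lambda>0$, whence $\nu(y)>\nu(x)$ by (L4). Thus these $|J|^{\aleph_0}$ homomorphisms together form an embedding.
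\end{proof}

\begin{corollary}
A semilattice is the internal geometric structure of a finite intersection of asymmetric conical halfspaces if and only if it embeds into a finite product of chains.
\end{corollary}

A \textit{coatom} is an element covered by the greatest element $1$. The join of two distinct coatoms is $1$, so a homomorphism into a chain separates at most one coatom from $1$. Consequently,
\begin{equation}\label{ecoatom}
d(S)\ \ge\ \text{the number of coatoms of }S.
\end{equation}

\begin{example}\label{expoly}
Let $P\subset\R^m$, $m\ge2$, be a pointed full-dimensional closed polyhedral cone with facet inequalities $f_1\ge0,\ldots,f_n\ge0$, and let $S=\cO(P\setminus\{0\})$. The $n$ corteges $(f_i,\ f_1+\dots+f_n)$ define $P\setminus\{0\}$, and $S$ has $n$ coatoms. Hence $\sigma(S)=d(S)=n$. Thus $\sigma$ extends the notion of the number of facets, and the left inequality in Theorem \ref{thbounds}$(i)$ is attained.
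\end{example}

\section{Finite semilattices that require twice their join-dimension}\label{sec4}

Lemma \ref{lemD} spends two halfspaces on each chain. We now show that in general not one of them can be saved, whatever space and cone are used.

\begin{theorem}\label{thtwo}
For every integer $n\ge2$ there is a finite semilattice $S$ with $d(S)=n$ and $\sigma(S)=2n$.
\end{theorem}

\begin{proof}
We work in $\mathbb Z^n$ with the coordinatewise order. Let $e_1,\ldots,e_n$ be the unit vectors and let $e$ be their sum. For $i=1,\ldots,n$ put
\[
p_i:=2(i-1)e,\quad a_i:=p_i+e_i,\quad c_i:=p_i+e,\quad m_i:=p_i+2e-2e_i,\quad t_i:=m_i+e_i .
\]
These five points form a pentagon: $p_i<a_i<c_i<t_i$, $p_i<m_i<t_i$ and $a_i\vee m_i=c_i\vee m_i=t_i$. Since $t_i<p_{i+1}$, the union $T$ of the $n$ pentagons is a subsemilattice of $\{0,\ldots,2n\}^n$ containing $0$.

Put $M:=2n+1$ and $\Theta:=\{\theta\in\mathbb Z^n\mid\theta\ge0,\ \sum_i\theta_i=N\}$. Since $|\Theta|\ge(N+1)^{n-1}/(n-1)!$, we can choose $N$ so that
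\begin{equation}\label{ecount}
|\Theta|>2n\binom n2(N+1)^{n-2}.
\end{equation}
Let $S$ be the subsemilattice of $\mathbb Z^n$ generated by the sets $M\theta+T$, $\theta\in\Theta$. If a point of $M\theta'+T$ lies below a point of the box $M\theta+\{0,\ldots,2n\}^n$, then $\theta'\le\theta$ and hence $\theta'=\theta$. Therefore
\begin{equation}\label{ebox}
S\cap\bigl(M\theta+\{0,\ldots,2n\}^n\bigr)=M\theta+T .
\end{equation}
Clearly $d(S)\le n$. By Theorem \ref{thbounds} it suffices to show that $\sigma(S)\ge2n$. Suppose that $(u_j)_{j\in J}$ realizes $S$ and $|J|<2n$.

\smallskip
\textit{Step 1: on some copy of $T$, each $\nu_j$ depends on a single coordinate.}
Let $\gamma^j(\theta)$ be the coordinatewise integer part of $\cl_j(M\theta)/M$. Then $\gamma^j(\theta)\ge\theta$, and for fixed $j$ the vectors $\gamma^j(\theta)$ form a chain. Call $\theta$ \textit{bad} for $j$ and a pair of indices $i<i'$ if $\gamma^j(\theta)$ and $\theta$ agree in the coordinates $i$ and $i'$.

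Fix $j,i,i'$. The pairs $(\theta_i,\theta_{i'})$ of the bad points are mutually comparable. If two bad points agree in the other $n-2$ coordinates, these pairs also have equal sums, and so the points coincide. Thus at most $(N+1)^{n-2}$ points are bad for $j,i,i'$. By \eqref{ecount} there is a point $\theta$ that is never bad.

For this $\theta$ and each $j$ there is an index $i(j)$ such that the $i$th coordinate of $\cl_j(M\theta)$ is at least $M\theta_i+M$ for all $i\ne i(j)$. If $s,s'\in M\theta+T$ and $s_{i(j)}\le s'_{i(j)}$, then $s\le s'\vee\cl_j(M\theta)$, and therefore
\[
\nu_j(s)\le\max\{\nu_j(s'),\nu_j(M\theta)\}=\nu_j(s').
\]
So the restriction of $\nu_j$ to $M\theta+T$ depends only on the coordinate $i(j)$.

\smallskip
\textit{Step 2: each coordinate needs two functions.}
As $|J|<2n$, some index $i$ equals $i(j)$ for at most one $j$. Let $p,a,c,m,t$ be the translates of $p_i,a_i,c_i,m_i,t_i$ by $M\theta$. The elements $p$ and $a$ differ only in the $i$th coordinate and are separated by some $\nu_j$. Hence there is exactly one $j_0$ with $i(j_0)=i$, and
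\begin{gather*}
\nu_{j_0}(p)=\nu_{j_0}(m)<\nu_{j_0}(a)=\nu_{j_0}(c)=\nu_{j_0}(t),\\
\nu_j(p)=\nu_j(a),\qquad\nu_j(m)=\nu_j(t)\qquad\text{for } j\ne j_0 .
\end{gather*}
Choose points $x_p,x_a,x_c$ in the components $p,a,c$, scaled so that $u_{j_0}(x_a)=u_{j_0}(x_c)$, and let $z:=x_c-x_a$. By (L1) and (L2), $\nu_j(z)\le\nu_j(t)$ for all $j$ and $\nu_{j_0}(z)<\nu_{j_0}(t)$. Since $t$ covers $m$, Lemma \ref{lemcover} gives $\nu_{j_0}(z)\le\nu_{j_0}(m)=\nu_{j_0}(p)$. For small $\varepsilon>0$ consider
\[
x:=x_p+\varepsilon z=(x_p-\varepsilon x_a)+\varepsilon x_c .
\]
Apply (L4) to the first expression when $j=j_0$, and (L4) and (L3) to the second when $j\ne j_0$. We find that $x\in K$ and that its component $s$ satisfies
\[
\nu_{j_0}(s)=\nu_{j_0}(p),\qquad \nu_j(s)=\nu_j(c)\quad\text{for } j\ne j_0 .
\]
By Lemma \ref{lemlevel}, $p\le s\le c$, so $s\in\{p,a,c\}$ by \eqref{ebox}. The value of $\nu_{j_0}(s)$ forces $s=p$. But then $\nu_j(c)=\nu_j(p)=\nu_j(a)$ for all $j\ne j_0$. No level map separates $a$ from $c$, which contradicts Lemma \ref{lemlevel}.
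\end{proof}

\section{Step-linear inequalities and independent sets of hypergraphs}\label{sec5}

Theorem \ref{thtwo} leaves open whether some other simple invariant of $S$ estimates $\sigma(S)$ better than $d(S)$ does. We show that deciding which chains can do with one inequality encodes the independent set problem.

Fix an even integer $k\ge2$. Let $G$ be a $k$-uniform hypergraph on $V=\{1,\ldots,n\}$, $n>k$, with at least one edge. A set of vertices is \textit{independent} if it contains no edge, and $\alpha(G)$ is the largest size of such a set.

\begin{theorem}\label{thhyper}
For fixed even $k$ one can construct from $G$, in polynomial time, a finite semilattice $S_G$ such that
\[
n\le d(S_G)\le n+2\qquad\text{and}\qquad 2n-5\alpha(G)-5\le\sigma(S_G)\le2n-\alpha(G)+4 .
\]
\end{theorem}

The proof occupies the next three subsections. The idea is that a vertex served by one inequality carries one linear function. Along an edge consisting of such vertices, these functions must satisfy an inconsistent cycle of proportions. A second inequality at any vertex of the edge breaks the cycle.

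\subsection{The semilattice associated with a hypergraph}

Let $\mathcal P$ be the space of real polynomials in one variable of degree at most $2k+2$. Let $\cZ$ be the family of the sets $\{i\in V\mid P(i)=0\}$, where $P\in\mathcal P$ is nonnegative on $V$. This is the familiar device behind cyclic polytopes \cite{Gale}. Adding polynomials, we see that $\cZ$ is closed under intersections. Taking squares, we see that it contains all sets of size at most $k+1$. Its members other than $V$ have size at most $2k+2$, so $\cZ$ can be listed in polynomial time by linear programming.

Enumerate by $r=1,\ldots,N$ all tuples $(i_0,i_1,\ldots,i_k)$ in which $i_1<\dots<i_k$ form an edge and $i_0$ is a vertex outside this edge. Let $B$ be the set of all intervals of $\{1,\ldots,2N+1\}$ that contain an even number. It is a semilattice under inclusion, and $b\mapsto(-\min b,\max b)$ embeds it into a product of two chains. Its members with at most two elements are
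\[
b_r^0:=\{2r\},\qquad b_r^-:=\{2r-1,2r\},\qquad b_r^+:=\{2r,2r+1\}\qquad(1\le r\le N).
\]
We call the other members \textit{long}. For long $b$ put $\cZ(b):=\cZ$. If $(i_0,\ldots,i_k)$ is the $r$th tuple, put $\cZ(b_r^0):=\{\varnothing,\{i_0\}\}$. Let $\cZ(b_r^-)$ consist of the sets $Z\subseteq\{i_0,\ldots,i_k\}$ such that
\begin{equation}\label{eminus}
i_p\in Z\Leftrightarrow i_{p+1}\in Z\quad(p=1,3,\ldots,k-1).
\end{equation}
Let $\cZ(b_r^+)$ consist of the sets $Z\subseteq\{i_0,\ldots,i_k\}$ such that
\begin{equation}\label{eplus}
i_p\in Z\Leftrightarrow i_{p+1}\in Z\quad(p=2,4,\ldots,k-2),\qquad i_k\in Z\Leftrightarrow\{i_0,i_1\}\subseteq Z .
\end{equation}
Each family $\cZ(b)$ contains $\varnothing$ and is closed under intersections, and $\cZ(b)\subseteq\cZ(b')$ for $b\subseteq b'$. Hence
\[
S_G:=\{(b,Z)\mid b\in B,\ Z\in\cZ(b)\},\qquad (b,Z)\vee(b',Z'):=(b\vee b',\,Z\cap Z'),
\]
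is a semilattice, and it is computable in polynomial time. Note that the second components are ordered by reverse inclusion. The greatest element is $1=(\top,\varnothing)$, where $\top:=\{1,\ldots,2N+1\}$.

By construction $S_G$ embeds into a product of $n+2$ chains. The $n$ elements $(\top,\{i\})$ are coatoms, so $n\le d(S_G)\le n+2$ by \eqref{ecoatom}.

\subsection{The upper bound}

Let $C$ be the complement of a largest independent set. Thus $C$ meets every edge. For each $b\in B$ we define a space $X_b$, a linear map $x\mapsto P_x$ from $X_b$ to $\mathcal P$, and linear functions $\varphi$ and $h_i$ $(i\in V)$ on $X_b$, with $h_i=0$ for $i\notin C$.

For long $b$ let $X_b:=\R\times\mathcal P$. For $x=(t,P)$ put $\varphi(x):=t$, $P_x:=P$ and $h_i(x):=0$.

For the $r$th tuple choose $c\in\{1,\ldots,k\}$ with $i_c\in C$. Let $L_0,\ldots,L_k$ be the Lagrange basis polynomials for the nodes $i_0,\ldots,i_k$. For $w=(t,y_0,\ldots,y_k,\eta)\in W:=\R^{k+3}$ put
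\[
P_w(\xi):=t\prod_{p=0}^k(\xi-i_p)^2+\sum_{p=0}^ky_pL_p(\xi)^2,\qquad h_{i_c}(w):=\eta,\qquad h_i(w):=0\quad(i\ne i_c).
\]
Then $P_w(i_p)=y_p$, and the $k+2$ polynomials combined here are positive off the nodes. Write $y'_p:=y_p+h_{i_p}(w)$, and consider the subspaces
\begin{align*}
W^-&:=\{w\mid y_p=y_{p+1}\ \text{for}\ p=1,3,\ldots,k-1\},\\
W^+&:=\{w\mid y'_p=y'_{p+1}\ \text{for}\ p=2,4,\ldots,k-2,\ \text{and}\ y'_k=y'_1+y_0\}.
\end{align*}
Let $q$ be the vector with $t=y_0=\eta=0$ and $y_1=\dots=y_k=1$. Let $q'$ be the vector with $t=0$ and $y_0=1$ for which the sequence
\[
y'_1,\ y_1,\ y_2,\ y'_2,\ y'_3,\ y_3,\ \ldots,\ y_k,\ y'_k
\]
equals $0$ up to and including the first of the two terms with index $c$, and equals $1$ afterwards. This is possible because $\eta=y_c'-y_c$ is a free coordinate. Both $q$ and $q'$ belong to $W^-\cap W^+$.

Let $X_{b_r^\pm}$ be a copy of $W^\pm$, with $\varphi:=t$. Let $X_{b_r^0}$ be a copy of the span of $q$ and $q'$, with $\varphi(\lambda q+\mu q'):=\lambda$. In all three cases $P_x$ and $h_i$ are inherited from $W$.

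Extend all these maps linearly to $X:=\bigoplus_{b\in B}X_b$, and put $g_i(x):=P_x(i)$ and $g_i':=g_i+h_i$. Let $D$ be the cone \eqref{eD} for the above embedding of $B$ into two chains, and let
\[
K:=\{x\in D\mid\text{for each $i\in V$, the numbers $g_i(x),g'_i(x)$ are both zero or both positive}\}.
\]

We first count the halfspaces. By Lemma \ref{lemD}, $D$ is an intersection of four asymmetric conical halfspaces. Let $H$ be one of them. For linear functions $f,f'$ the set
\[
H(f,f'):=\{f>0\}\cup\{f=0,\ f'<0\}\cup\bigl(\{f=f'=0\}\cap H\bigr)
\]
is an asymmetric conical halfspace. A point of $D$ lies in $H(g_i,g_i')\cap H(g_i',g_i)$ exactly when $g_i$ and $g_i'$ are both zero or both positive at it. For $i\notin C$ these two halfspaces coincide. So $K$ is an intersection of $4+n+|C|=2n-\alpha(G)+4$ asymmetric conical halfspaces.

For $x\in K$ put $Z(x):=\{i\mid g_i(x)=0\}$ and $\tau(x):=(b(x),Z(x))$. Clearly $Z(x+y)=Z(x)\cap Z(y)$. If $b(y)\subseteq b(x)$ and $Z(y)\supseteq Z(x)$, then $x-\varepsilon y\in K$ for small $\varepsilon>0$. In view of Lemmas \ref{lemtype} and \ref{lemD}, it remains to verify that $\tau(K)=S_G$. We use the fact that $D$ contains every $x\in X_b$ with $\varphi(x)>0$.

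\textit{Long intervals.} Always $Z(x)\in\cZ$. For long $b$, each $(b,Z)$ with $Z\in\cZ$ is attained at a point $(1,P)\in X_b$.

\textit{The interval $b_r^0$.} If $b(x)=b_r^0$, then $x=\lambda q+\mu q'$ with $\lambda=\varphi(x)>0$ and $\mu=g_{i_0}(x)\ge0$. Hence $y_1,\ldots,y_k>0$ and $Z(x)\subseteq\{i_0\}$. The two possible sets are attained at the points $q$ and $q+q'$ of $K$.

\textit{The intervals $b_r^\pm$.} If $b(x)=b_r^\pm$, then $x=x^0+x^\pm$ with $x^0\in X_{b_r^0}$ and $x^\pm\in X_{b_r^\pm}$. Here $x^\pm$ is one of $\pi_1(x),\pi_2(x)$, so $\varphi(x^\pm)>0$. The sum $w$ of $x^0$ and $x^\pm$, computed in $W$, lies in $W^\pm$ and has $t=\varphi(x^\pm)>0$. For each $p$ the numbers $y_p=g_{i_p}(x)$ and $y_p'=g'_{i_p}(x)$ are both zero or both positive. Thus $P_x=P_w$ is positive off the nodes, and the equations of $W^\pm$ show that $Z(x)\in\cZ(b_r^\pm)$.

Conversely, let $Z\in\cZ(b_r^\pm)$. Take $t=1$ and $\eta=0$, with $y_p=0$ for $i_p\in Z$ and $y_p=1$ for $i_p\notin Z$. In the case of $b_r^+$ replace $y_k$ by $y_1+y_0$. This gives a point $x\in X_{b_r^\pm}\cap K$ with $Z(x)=Z$.

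Hence $\cO(K)$ is isomorphic to $S_G$, and $\sigma(S_G)\le2n-\alpha(G)+4$.

\subsection{The lower bound}

Now let $(u_j)_{j\in J}$ be an arbitrary finite family realizing $S_G$, and let $K$ be the cone \eqref{eK}.

\smallskip
\textit{Step 1: assigning functions to vertices.}
For fixed $j$ the second components of the elements $\cl_j(s)$, $s\in S_G$, form a chain of subsets of $V$. Let $\mathcal C_j$ be the set of its nonempty members. If $\mathcal C_j\ne\varnothing$, choose a vertex $v(j)$ belonging to all of them. Otherwise leave $v(j)$ undefined. For $(b,Z)\in S_G$ we have
\begin{equation}\label{eassign}
\nu_j(b,Z)<\nu_j(b,\varnothing)\ \Longrightarrow\ v(j)\ \text{is defined and}\ v(j)\in Z .
\end{equation}
Indeed, let $\cl_j(b,Z)=(b^*,Z^*)$. By \eqref{ecl}, $b\subseteq b^*$, $Z^*\subseteq Z$ and $(b,\varnothing)\not\le(b^*,Z^*)$. Hence $Z^*\ne\varnothing$ and $v(j)\in Z^*$.

Some $\nu_j$ separates $(\top,\{i\})$ from $1$, so by \eqref{eassign} every vertex $i$ is of the form $v(j)$. Let $U$ be the set of vertices for which such an index $j$ is unique. Then
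\begin{equation}\label{eJU}
|J|\ge2n-|U|.
\end{equation}
For $i\in U$ we denote this unique index by $i$ as well. Thus $\nu_i(\top,\{i\})<\nu_i(1)$. If $i\in Z$, then $(b,Z)\le(\top,\{i\})$, and otherwise $(b,Z)\vee(\top,\{i\})=1$. Let $f_i$ be the linear function $\nu_i(1)$ from the cortege of $u_i$. Using (L2), for any point $x$ of the component $(b,Z)$ we obtain
\begin{equation}\label{ef}
f_i(x)\ge0,\qquad f_i(x)=0\ \Longleftrightarrow\ \nu_i(b,Z)<\nu_i(1)\ \Longleftrightarrow\ i\in Z .
\end{equation}

For distinct $i,i'\in U$ draw an arc from $i$ to $i'$ if $i'$ belongs to a member of $\mathcal C_i$ of size at most $3$. Such members are nested and contain $i$, so at most two arcs leave each vertex. Every nonempty subgraph of the underlying graph therefore has a vertex of degree at most $4$, and the graph is $5$-colourable. Choose a set $U_0\subseteq U$ spanning no arc, with $|U_0|\ge|U|/5$.

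\smallskip
\textit{Step 2: a perturbation property.} We claim the following.
\begin{itemize}
\item[$(*)$] Let $s=(b,Z)\in S_G$, where $Z\subseteq U_0$ and $|Z|\le3$. Let $z\in X$ satisfy $\nu_j(z)\le\nu_j(b,\varnothing)$ for all $j\in J$ and $f_i(z)\ge0$ for all $i\in Z$. Then there is $Z'\in\cZ(b)$ with $Z'\cap Z=\{i\in Z\mid f_i(z)=0\}$.
\end{itemize}
Take $x_s\in s$ and put $x:=x_s+\varepsilon z$ with small $\varepsilon>0$. We check that $x\in K$.

If $j$ is not one of the indices $i\in Z$, then $\nu_j(s)=\nu_j(b,\varnothing)$ by \eqref{eassign}, and $u_j(x)>0$ by (L4). If $i\in Z$ and $f_i(z)>0$, then $u_i(x)=\varepsilon f_i(z)>0$ by (L2).

Let $i\in Z$ and $f_i(z)=0$, and write $\cl_i(s)=(b^*,Z^*)$. By \eqref{ecl} and \eqref{ef}, $b\subseteq b^*$ and $i\in Z^*\subseteq Z$. As $U_0$ spans no arc, $Z^*=\{i\}$. The element $(b^*,\varnothing)$ covers $(b^*,\{i\})$, and by \eqref{eassign} only $\nu_i$ separates them. Moreover, $\nu_j(z)\le\nu_j(b^*,\varnothing)$ for all $j$, and $\nu_i(z)<\nu_i(1)=\nu_i(b^*,\varnothing)$. Lemma \ref{lemcover} gives $\nu_i(z)\le\nu_i(b^*,\{i\})=\nu_i(s)$. So $u_i(x)>0$ by (L4).

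Thus $x\in K$. By Lemma \ref{lemlevel} its component $(b',Z')$ lies below $(b,\varnothing)$, whence $Z'\in\cZ(b')\subseteq\cZ(b)$. Since $f_i(x)=\varepsilon f_i(z)$ for $i\in Z$, the claim follows from \eqref{ef}.

\smallskip
\textit{Step 3: $|U_0|\le\alpha(G)+1$.}
Suppose not. Then $U_0$ contains an edge and a vertex outside it, that is, all entries of some tuple $(i_0,\ldots,i_k)$, say the $r$th. Take points $x^0$ and $x^1$ in the components $(b_r^0,\{i_0\})$ and $(b_r^0,\varnothing)$, respectively. By \eqref{ef} the ratios
\[
\rho_p:=f_{i_p}(x^1)/f_{i_p}(x^0),\qquad p=1,\ldots,k,
\]
are defined. Every linear combination $z$ of $x^0$ and $x^1$ satisfies $\nu_j(z)\le\nu_j(b_r^\pm,\varnothing)$ for all $j$.

Let $1\le p<k$. Put $b:=b_r^-$ if $p$ is odd and $b:=b_r^+$ if $p$ is even. Then $\{i_p,i_{p+1}\}\in\cZ(b)$. If $\rho_p\ne\rho_{p+1}$, then one of the vectors $z=\pm(x^1-\rho_px^0)$ satisfies $f_{i_p}(z)=0<f_{i_{p+1}}(z)$. By $(*)$ some member of $\cZ(b)$ contains $i_p$ but not $i_{p+1}$, contrary to \eqref{eminus} or \eqref{eplus}. Hence $\rho_1=\dots=\rho_k$.

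Finally, $\{i_0,i_1,i_k\}\in\cZ(b_r^+)$. The vector $z:=x^1-\rho_1x^0$ satisfies $f_{i_1}(z)=f_{i_k}(z)=0$ and $f_{i_0}(z)=f_{i_0}(x^1)>0$. By $(*)$ some member of $\cZ(b_r^+)$ contains $i_k$ but not $i_0$. This contradicts \eqref{eplus}.

We conclude that $|U|\le5\alpha(G)+5$, and \eqref{eJU} completes the proof of Theorem \ref{thhyper}. \qed

\subsection{Optimality of the factor two}

We use the following theorem of Dinur, Guruswami, Khot and Regev \cite[Sections 1 and 4]{DGKR}: for fixed $k\ge3$ and small $\delta>0$ it is NP-hard to distinguish $k$-uniform hypergraphs on $n$ vertices with $\alpha(G)\ge(1-\frac1{k-1}-\delta)n$ from those with $\alpha(G)\le\delta n$. As noted there, the vertex weights in their construction are removed by duplicating vertices. Passing to disjoint copies of $G$, we may assume that $n$ exceeds any given constant.

\begin{theorem}\label{thhard}
Let $0<\varepsilon<1/2$. For a finite semilattice $S$ given by its table of joins, it is NP-hard to distinguish the case $\sigma(S)\le(1+\varepsilon)d(S)$ from the case $\sigma(S)\ge(2-\varepsilon)d(S)$. The number $\sigma(S)$ can be approximated in polynomial time within the factor $2$, and within no smaller constant factor unless $\mathrm P=\mathrm{NP}$.
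\end{theorem}

\begin{proof}
Take $\delta=\varepsilon/10$ and an even $k$ with $1/(k-1)\le\delta$. Let $n$ be large. For hypergraphs of the first kind Theorem \ref{thhyper} gives
\[
\sigma(S_G)\le(1+2\delta)n+4\le(1+\varepsilon)d(S_G).
\]
For hypergraphs of the second kind it gives
\[
\sigma(S_G)\ge(2-5\delta)n-5\ge(2-\varepsilon)(n+2)\ge(2-\varepsilon)d(S_G).
\]
This proves the first assertion.

The second follows from the first, from Theorem \ref{thbounds}$(i)$, and from the standard fact that $d(S)$ is computable in polynomial time. We recall the reason for the latter. Let $|S|>1$, and let $I$ be the set of elements having exactly one upper cover. Those elements of $I$ that a given homomorphism into a chain separates from their covers form a chain. So $I$ is a union of $d(S)$ chains. Conversely, each chain $I'\subseteq I$ gives the homomorphism $s\mapsto|\{m\in I'\mid s\not\le m\}|$. Chains covering $I$ give an embedding, because for $s\not\le t$ any maximal element of $\{m\ge t\mid s\not\le m\}$ lies in $I$. Thus $d(S)$ is the least number of chains covering $I$, which is found by bipartite matching.
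\end{proof}

\section{Infinite systems of step-linear inequalities}\label{sec6}

We begin by showing that both inequalities in Theorem \ref{thbounds}$(ii)$ are attained.

\begin{proposition}\label{prinf}
For every infinite cardinal $\kappa$ there are semilattices $S$ and $S'$ such that $\sigma(S)=d(S)=\kappa$, while $\sigma(S')\le\kappa$ and $d(S')=\sigma(S')^{\aleph_0}=\kappa^{\aleph_0}$.
\end{proposition}

\begin{proof}
Let $S$ consist of a greatest element $1$ and of $\kappa$ mutually incomparable chains, each of cardinality greater than $2^\kappa$. The homomorphisms that fix one chain and send everything else to $1$ show that $d(S)\le\kappa$.

Suppose that $(u_j)_{j\in J}$ realizes $S$ and $|J|<\kappa$. Each $\nu_j$ takes values below $\nu_j(1)$ on at most one of the chains. Hence on some chain all the $\nu_j$ are constant. Since $|\R^J|\le2^\kappa$, there are points $x,y$ in different components of this chain with $u_j(x)=u_j(y)$ for all $j$. By (L2), both $x-y/2$ and $y-x/2$ lie in $K$, a contradiction. So $\kappa\le\sigma(S)\le d(S)\le\kappa$.

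Next let $K':=\{(t,v)\in\R\times\ell_2(\kappa)\mid t\ge\|v\|,\ t>0\}$ and $S':=\cO(K')$. The open components are the set $\{t>\|v\|\}$ and the $\kappa^{\aleph_0}$ boundary rays, and the latter are coatoms. So $d(S')\ge\kappa^{\aleph_0}$ by \eqref{ecoatom}. On the other hand, $K'$ is defined by the corteges $(t-\langle a,v\rangle,\ t)$, where $a$ runs over a dense subset of the unit sphere of cardinality $\kappa$. Thus $\sigma(S')\le\kappa$, and Theorem \ref{thbounds}$(ii)$ gives the required equalities.
\end{proof}

The drop from $d(S)$ to $\sigma(S)$ seen in the last example is not peculiar to round cones. For the next theorem we need Parovi\v{c}enko's result \cite{Par} that every Boolean algebra of cardinality at most $\aleph_1$ embeds into the algebra of subsets of $\N$ modulo finite sets.

\begin{theorem}\label{thaleph}
Every semilattice $S$ with $|S|\le\aleph_1$ is realized by a countable family of linear functions.
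\end{theorem}

\begin{proof}
Apply Parovi\v{c}enko's theorem to the Boolean algebra generated by the sets $\{t\in S\mid s\not\le t\}$, $s\in S$. We obtain sets $A_s\subseteq\N$ such that $A_{s\vee t}$ differs from $A_s\cup A_t$ by a finite set, and $A_t\setminus A_s$ is finite exactly when $t\le s$.

Let $X$ be the space of finitely supported real families $x=(x_s)_{s\in S}$. For $n\in\N$ and $\Gamma\subseteq\{1,\ldots,n\}$ with $n\in\Gamma$ put
\[
\varphi(x):=\sum_sx_s,\qquad l_n(x):=\sum_{s:\ n\in A_s}x_s,\qquad r_{n,\Gamma}(x):=\sum_{s:\ A_s\cap[1,n]=\Gamma}x_s,
\]
\[
f^\pm_{n,\Gamma}:=l_n\pm\frac1n\,r_{n,\Gamma}+\frac1{n^2}\,\varphi .
\]
Let $K$ be the set on which $\varphi$ and all the $f^\pm_{n,\Gamma}$ are positive. At a basis vector we have $0\le r_{n,\Gamma}\le l_n$ and $\varphi=1$, so $K$ contains all the basis vectors.

Fix $x\in K$, let $F$ be its support, and put $\tau(x):=\bigvee F$. For all sufficiently large $n$ the sets $A_t\cap[1,n]$, $t\in F$, are distinct, and $n\in A_{\tau(x)}$ if and only if $n\in A_t$ for some $t\in F$. Consider such $n$.

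If $n\notin A_{\tau(x)}$, then $f^\pm_{n,\Gamma}(x)=\varphi(x)/n^2$ for all $\Gamma$. If $n\in A_{\tau(x)}$, choose $t\in F$ with $n\in A_t$. The two inequalities $f^\pm_{n,\Gamma}(x)>0$ with $\Gamma=A_t\cap[1,n]$ give
\[
l_n(x)>\frac{|x_t|}{n}-\frac{\varphi(x)}{n^2},
\]
and the right-hand side is positive for large $n$. The sequence $l_n(x)$ takes finitely many values, so it is bounded away from zero for large $n\in A_{\tau(x)}$. Also, $f^\pm_{n,\Gamma}(x)-l_n(x)\to0$ uniformly in $\Gamma$.

Only finitely many of the functions have a given index $n$, and they are all positive at $x$. Consequently there is $c>0$, depending on $x$, such that for all $n$ and $\Gamma$
\[
c^{-1}g_{\tau(x)}(n)\le f^\pm_{n,\Gamma}(x)\le c\,g_{\tau(x)}(n),
\]
where $g_s(n):=1$ for $n\in A_s$ and $g_s(n):=n^{-2}$ for $n\notin A_s$.

For $x,y\in K$ the relation $y\unlhd_Kx$ means that the ratios $f^\pm_{n,\Gamma}(y)/f^\pm_{n,\Gamma}(x)$ are bounded. By the last estimate this holds exactly when $A_{\tau(y)}\setminus A_{\tau(x)}$ is finite, that is, when $\tau(y)\le\tau(x)$. Since $\tau$ maps the basis vectors onto $S$, the semilattice $\cO(K)$ is isomorphic to $S$.
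\end{proof}

To see that the bound $\aleph_1$ cannot be raised, we attach a semilattice $S_R$ to a relation $R\subseteq\Lambda\times\Lambda$ on an infinite set $\Lambda$. It has minimal elements $a_\alpha,b_\beta$ $(\alpha,\beta\in\Lambda)$ and a greatest element $1$. For each $(\alpha,\beta)\notin R$ it has one more element, lying strictly above $a_\alpha$ and $b_\beta$ only. Thus $|S_R|=|\Lambda|$, no chain in $S_R$ has more than three elements, and $a_\alpha\vee b_\beta=1$ exactly when $(\alpha,\beta)\in R$.

\begin{proposition}\label{prrect}
If $\sigma(S_R)\le\aleph_0$, then $R$ belongs to the $\sigma$-algebra generated by the rectangles $A\times A'$, where $A,A'\subseteq\Lambda$.
\end{proposition}

\begin{proof}
Let $(u_j)_{j\in J}$ be an at most countable realization. Let $f_j$ be the linear function $\nu_j(1)$, and take a point $e$ of the component $1$. Then $f_j\ge0$ on $K$ and $f_j(e)>0$. We claim that $x\in K$ belongs to the component $1$ if and only if there is $m\in\N$ with $f_j(x)\ge f_j(e)/m$ for all $j$. Indeed, $x-e/m\in K$ implies these inequalities, and by (L2) they imply $x-e/(2m)\in K$.

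Choosing points $x_\alpha\in a_\alpha$ and $y_\beta\in b_\beta$, we obtain
\[
R=\bigcup_{m\in\N}\bigcap_{j\in J}\{(\alpha,\beta)\mid f_j(x_\alpha)+f_j(y_\beta)\ge f_j(e)/m\}.
\]
The complement of each set in braces is the union, over rational $q$, of the rectangles $\{\alpha\mid f_j(x_\alpha)<q\}\times\{\beta\mid f_j(y_\beta)<f_j(e)/m-q\}$.
\end{proof}

Kunen \cite{Kunen} showed that it is consistent with ZFC that $2^{\aleph_0}=\aleph_2$ and some subset of $\omega_2\times\omega_2$ lies outside the $\sigma$-algebra generated by the rectangles. This happens after adding $\aleph_2$ Cohen reals to a model of GCH. The same obstruction is used in the theory of Borel universal functions \cite{LMSW}.

\begin{corollary}\label{corind}
If ZFC is consistent, then the assertion that $\sigma(S)\le\aleph_0$ for every semilattice $S$ with $|S|\le2^{\aleph_0}$ is independent of ZFC. Moreover, ZFC does not prove that $\sigma(S)\le\aleph_0$ whenever $|S|=\aleph_2$, even for semilattices whose chains have at most three elements.
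\end{corollary}

\begin{proof}
Under the continuum hypothesis the assertion follows from Theorem \ref{thaleph}. In Kunen's model Proposition \ref{prrect} gives a counterexample $S_R$ of cardinality $\aleph_2=2^{\aleph_0}$.
\end{proof}

\section{Conclusions}

The theorem of \cite{Gor} that open components form an upper semilattice admits no order-theoretic strengthening, since every such semilattice occurs. The number of inequalities does restrict the structure. When the join-dimension is finite, it determines the least number of step-linear inequalities up to a factor of $2$. This factor is attained in every finite join-dimension $n\ge2$ (Theorem \ref{thtwo}). For finite semilattices no polynomial-time computable invariant gives a smaller constant factor unless $\mathrm P=\mathrm{NP}$ (Theorem \ref{thhard}). For infinite join-dimension the comparison is reversed, and countably many linear inequalities already produce every structure of cardinality at most $\aleph_1$ (Theorem \ref{thaleph}).

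We leave two questions open. Does every integer between $n$ and $2n$ occur as $\sigma(S)$ for a semilattice of join-dimension $n\ge2$? Is there an order-theoretic description of the semilattices with $\sigma(S)\le\aleph_0$?

\end{document}
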